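# Nonlinear Unequal Error Protection on Low-Noise Erasure Channels: Distortion Analysis and Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar code based federated learning sends each gradient component through $N$ uses of a binary erasure channel, with unequal error protection (UEP) of its quantization bits. We ask how well any such link can perform when the component is uniformly distributed and there is no feedback. The best mean-square error decays exponentially in $N$, with exponent $2\ln2$ on a noiseless channel. Let $\epsilon$ be the erasure probability and $L=\ln(1/\epsilon)$. We prove that, as $\epsilon\to0$, the optimal exponent falls short of $2\ln 2$ by $\Theta(1/L)$, with a constant between $\pi^2/3$ and $12.8$. Earlier bounds left this loss between order $\epsilon$ and order $(\ln L)/L$. The loss is $\Theta((\ln L)/L)$ both for the best separate design and for the best linear encoding of the quantization bits, a class that contains polar codes. For fixed channels, two-layer codes strictly improve the expurgated exponent for every $0<\epsilon\le0.32$, and strictly beat every separate design for $0<\epsilon\le10^{-7}$. The codes are obtained by random selection and are not claimed to be efficient.

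## I. Introduction

In federated learning (FL), users send gradients to a server over noisy links, and the reconstruction error enters the convergence bound. Xiao, Kang and Liu [1] quantize each gradient component and send its bits through one polar code over a binary erasure channel (BEC). They argue that separating quantization from channel coding is suboptimal for a single source symbol, because its bits differ in importance. This raises two questions: how much can unequal error protection (UEP) gain, and can a linear code such as a polar code collect that gain?

Existing studies of the mean-square error (MSE) of a single transmitted number mostly follow the separate design. Works such as [2], [3] balance the quantization error against the block error probability. Merhav [4] gives achievability and converse bounds for discrete memoryless channels. On good channels his achievability bound uses expurgated codes, and it is the best we know of. For the Gaussian channel of unlimited bandwidth, Burnashev [5] proved that separation attains the optimal MSE exponent.

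Other works consider UEP. Two-level codes, and the advantage of nonlinear over linear ones, go back to [6], [7]. Weinberger and Merhav [8] suggested that UEP might improve the separation exponent on the band-limited Gaussian channel, but could not show that it does. Chung *et al.* [9] showed that superposition coding [10] improves on random block coding over the binary symmetric channel when the quantization rate is prescribed.

These results leave two gaps. First, they do not show a gain from UEP once the separate design may choose its rate and use expurgated or better codes. Second, the bounds of [4] are far apart on good channels. With $L=\ln(1/\epsilon)$, they place the loss from the noiseless exponent between $\ln(1+3\epsilon)$ and order $(\ln L)/L$.

This paper addresses both gaps for a uniform source on the BEC without feedback. We show that the optimal loss is $\Theta(1/L)$ as $\epsilon\to0$, which improves both bounds in order. Separate and linear schemes lose $\Theta((\ln L)/L)$. We then show that UEP beats the expurgated exponent for $\epsilon\le0.32$, and beats every separate design for $\epsilon\le10^{-7}$, although the best separate exponent is unknown. Thus the premise of [1] is correct on good channels, but the optimal order of the loss requires a nonlinear code.

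## II. System Model

Logarithms are natural and $h$ is the binary entropy function, so $h'(p)=\ln\frac{1-p}{p}$. Its inverse $h^{-1}$ takes values in $[0,1/2]$. We write $d$ for Hamming distance and $\mathrm{Vol}(k)$ for the size of a ball of radius $k$ in $\{0,1\}^N$.

**Source:** As in the analysis of [1], a gradient component is uniform on its range. After rescaling, it is $\theta\sim\mathrm{Unif}[0,1)$.

**Binary Erasure Channel:** An encoder maps $\theta$ to a word in $\{0,1\}^N$. Each symbol is erased independently with probability $\epsilon=e^{-L}\in(0,1)$.

**Reconstruction:** The server forms an estimate $\hat\theta$. Let $D_N$ be the infimum of $\mathsf E(\hat\theta-\theta)^2$ over all encoders and decoders. Randomization does not reduce $D_N$, since the random seed can be fixed. Define
$$E^*=\limsup_{N\to\infty}-\tfrac1N\ln D_N .$$

We use three benchmarks.

**Separate design:** $E_{\rm sep}$ is defined in the same way, with $D_N$ replaced by the minimum of $M^{-2}+P_e$ over all codes of length $N$. Here $M$ is the code size and $P_e$ is the average maximum-likelihood block error probability. This is the usual criterion for separation, in which every block error costs a constant.

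**Linear design:** The index $J\in\{0,\dots,2^n-1\}$ is either $\lfloor2^n\theta\rfloor$ or, as in [1], the unbiased random rounding of $(2^n-1)\theta$. Its binary digits $u$, most significant first, are sent as $uG+v$ over $\mathbb F_2$. The exponent $E_{\rm lin}$ is obtained by optimizing $n$, $G$, $v$ and the decoder. This covers polar codes with any frozen set, bit assignment and decoder.

**Expurgated exponent:** Let $\delta\in(0,1/2)$ solve $2(\ln2-h(\delta))=\delta L$, and put $E_{\rm x}=\delta L$. For $\epsilon\le0.32$ we check in Section V that $\delta>\epsilon/(1+\epsilon)$. In this range $E_{\rm x}$ is the achievable exponent of [4, Theorem 2], and $E_{\rm sep}\ge E_{\rm x}$.

Our converses start from a standard two-point bound.

**Lemma 1.** For any decoder, words $x,x'$ and reals $s,s'$,
$$\mathsf E[(\hat\theta-s)^2\mid x]+\mathsf E[(\hat\theta-s')^2\mid x']\ge\tfrac12(s-s')^2\epsilon^{d(x,x')}.$$

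*Proof.* Use the same erasures for both words. With probability $\epsilon^{d(x,x')}$ the outputs coincide, and then the two squared errors sum to at least $(s-s')^2/2$. ∎

The *ambiguity* of a codeword is the probability that another codeword agrees with it on all unerased positions. The average ambiguity is at most $2P_e$. Hence at least half of the codewords have ambiguity at most $4P_e$.

## III. Proposed Nonlinear UEP Schemes

### A. Quantization and graded codes

Given an ordered list of words $x_1,\dots,x_M$, split $[0,1)$ into $M$ equal cells and send $x_a$ for the $a$-th cell. The decoder picks an index $\hat a$ consistent with the output and returns the midpoint of its cell. The MSE is
$$\frac{\frac1{12}+\mathsf E(a-\hat a)^2}{M^2}\le\frac1{M^2}\Big(\frac1{12}+\max_a\sum_{b}(a-b)^2\epsilon^{d(x_a,x_b)}\Big).\tag{1}$$
Call the list *$\lambda$-graded* if its words are distinct and
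$$|a-b|\le e^{\lambda d(x_a,x_b)}\quad\text{for all }a,b.$$
Let $M(N,\lambda)$ be the largest size of such a list.

### B. Multilayer code

We partition the cube repeatedly and keep the words that are far from the boundary at every layer. This is the idea of the Ramsey partitions of Mendel and Naor [11]. The partitions are drawn by the exponential race of Li and El Gamal [12].

Let $q=1/20$, $\beta=\ln19$ and $W(u|x)=q^{d(x,u)}(1-q)^{N-d(x,u)}$. Let $H_j$ be the conditional entropy of a uniform bit given $j$ independent observations through a binary symmetric channel with crossover probability $q$. Write $P(x|u_1,\dots,u_j)$ for the posterior of a uniform word given $j$ independent outputs of $W$. Fix $m\ge1$ and $\nu>0$, and set
$$t_j=N(H_{j-1}+\nu)/\lambda,\qquad j=1,\dots,m+1.$$

Draw independent unit exponential variables $\xi_{j,u}$ for $j\le m$ and $u\in\{0,1\}^N$. Say that *$u$ wins $x$ at layer $j$* if
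$$\frac{\xi_{j,u'}}{W(u'|x)}>e^{\beta t_j}\frac{\xi_{j,u}}{W(u|x)}\quad\text{for all }u'\ne u.\tag{2}$$
The code is formed in three steps.

1. Keep $x$ if it has a winner $u_j$ at every layer and $P(x|u_1,\dots,u_j)\ge e^{-N(H_j+\nu)}$ for all $j\le m$.
2. Choose a maximal subset of the kept words with pairwise distances greater than $t_{m+1}$.
3. Order this subset lexicographically by $(u_1,\dots,u_m)$, breaking ties arbitrarily.

### C. Two-layer code

Take $M_1$ centers and a list $\mathcal S$ of $M_2$ satellites, each of weight $w=\lfloor pN\rfloor$. The codewords are the sums $c+e$ of a center and a satellite. They are ordered so that words with the same center are consecutive. An error that preserves the center then changes the index by less than $M_2$.

## IV. Distortion Analysis at Low Noise

**Theorem 1.** As $\epsilon\to0$,
$$\frac{\pi^2/3-o(1)}{L}\le2\ln2-E^*\le\frac{12.8+o(1)}{L}.\tag{3}$$
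For both $E=E_{\rm sep}$ and $E=E_{\rm lin}$,
$$(2\ln2-o(1))\frac{\ln L}{L}\le2\ln2-E\le(4\ln2+o(1))\frac{\ln L}{L}.\tag{4}$$
The same bounds hold if the exponents are defined with $\liminf$.

*Remark 1.* The leading bits need relative distance of order $1/L$. Separate and linear codes pay a redundancy of order $h(1/L)$ for it. The multilayer code separates large sets of words, which costs only a constant per unit of distance. The required distances then decay geometrically from layer to layer.

*Remark 2.* For all sufficiently small $\epsilon$, the MSE of every linear scheme, including that of [1], exceeds $D_N$ by a factor exponential in $N$.

*Proof of Theorem 1.* We use four lemmas.

**Lemma 2.** For all $N$ and $\lambda>0$,
$$\frac1{144\,M(N,L/2)^2}\le D_N\le\frac{(1+\epsilon e^{2\lambda})^N}{M(N,\lambda)^2}.$$

**Lemma 3.** For every $\lambda>0$, $\ \liminf_N\frac1N\ln M(N,\lambda)\ge\ln2-3.2/\lambda$.

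**Lemma 4.** As $\lambda\to\infty$, $\ \limsup_N\frac1N\ln M(N,\lambda)\le\ln2-(\pi^2/12-o(1))/\lambda$.

**Lemma 5.** The bounds (4) hold, with either $\limsup$ or $\liminf$.

Lemmas 2 and 4 with $\lambda=L/2$ give the left side of (3). Lemmas 2 and 3 with $\lambda=L/2-\ln L$ give
$$\liminf_N-\tfrac1N\ln D_N\ge2\ln2-\frac{12.8}{L-2\ln L}-\frac1{L^2},$$
which gives the right side. Lemma 5 is the remaining claim. ∎

We now prove Lemmas 2–5.

### A. Proof of Lemma 2

For a $\lambda$-graded code, the sum in (1) is at most
$$\sum_{y\ne x_a}(\epsilon e^{2\lambda})^{d(x_a,y)}=(1+\epsilon e^{2\lambda})^N-1.$$
This gives the upper bound.

Now take any deterministic scheme with MSE $D$, and put $s=3\sqrt D$. The values of $\theta$ whose conditional MSE is at most $2D$ form a set of measure at least $1/2$. This set meets at least $1/(2s)$ of the intervals $[is,(i+1)s)$, and at least half of those have the same parity of $i$. It therefore contains points $\theta_1<\dots<\theta_M$ with $M\ge1/(12\sqrt D)$ and $|\theta_a-\theta_b|\ge s|a-b|$.

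Let $x_a$ be the word sent for $\theta_a$. Lemma 1 gives
$$4D\ge\tfrac92D(a-b)^2\epsilon^{d(x_a,x_b)}.$$
So the words are distinct and $L/2$-graded, which gives the lower bound. ∎

### B. Proof of Lemma 3

We first show that the code of Section III-B is $\lambda$-graded. Suppose that $x,x'$ have different winners $u,u'$ at layer $j$. Multiplying their inequalities (2) cancels the $\xi$'s and gives
$$d(x,u')-d(x',u')+d(x',u)-d(x,u)>2t_j .$$
By the triangle inequality, $d(x,x')>t_j$.

Given two codewords $x_a,x_b$, let $j$ be the first layer at which their winners differ, or $m+1$ if there is none. In both cases $d(x_a,x_b)>t_j$. The two words lie in a consecutive run with the same first $j-1$ winners. Posterior probabilities sum to one, so step 1 bounds the length of this run by $e^{N(H_{j-1}+\nu)}=e^{\lambda t_j}$. For $j=1$ the same bound holds because $H_0=\ln2$. Hence $|a-b|\le e^{\lambda d(x_a,x_b)}$.

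Next we count the codewords. For fixed $x$ and $j$, the ratios $\xi_{j,u}/W(u|x)$ are independent exponential variables whose rates sum to one. Writing $\omega=W(u|x)$, we get
$$\Pr(u\text{ wins }x\text{ at layer }j)=\frac{\omega}{\omega+e^{\beta t_j}(1-\omega)}\ge e^{-\beta t_j}W(u|x).$$
The layers are independent. So the expected number of words kept in step 1 is at least
$$2^Ne^{-\beta(t_1+\dots+t_m)}\Pr\big[P(X|U_1,\dots,U_j)\ge e^{-N(H_j+\nu)}\text{ for all }j\le m\big],$$
where $X$ is uniform and the $U_j$ are conditionally independent outputs of $W$. The probability tends to one by the law of large numbers.

Step 2 retains a fraction at least $1/\mathrm{Vol}(t_{m+1})$. Thus, provided $(H_m+\nu)/\lambda\le1/2$,
$$\liminf_N\tfrac1N\ln M(N,\lambda)\ge\ln2-\frac\beta\lambda\sum_{j=0}^{m-1}(H_j+\nu)-h\Big(\frac{H_m+\nu}\lambda\Big).\tag{5}$$

The standard inequality $h(p)\le2\sqrt{p(1-p)}\,\ln2$ gives $H_j\le(0.19)^{j/2}\ln2$, so $\sum_{j\ge3}H_j<0.102$. Also $H_0<0.694$, $H_1=h(0.05)<0.199$, and
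$$H_2=0.095\ln2+0.905\,h(1/362)<0.084.$$
Hence $\beta\sum_{j\ge0}H_j<2.945\times1.079<3.2$. Let $\nu\to0$ and then $m\to\infty$ in (5). ∎

### C. Proof of Lemma 4

We use Harper's theorem [13]: if $|A|\ge\mathrm{Vol}(k)$, then the set $A^{+s}$ of words within distance $s$ of $A$ has at least $\mathrm{Vol}(k+s)$ elements.

Comparing binomial coefficients term by term gives $\mathrm{Vol}(j+1)\ge\frac{N-j}{j+1}\mathrm{Vol}(j)$. So if $\mathrm{Vol}(k)\le|A|<\mathrm{Vol}(k+1)$, $s\ge1$ and $k+s\le pN$, then
$$\frac{|A^{+s}|}{|A|}\ge\frac{\mathrm{Vol}(k+s)}{\mathrm{Vol}(k+1)}\ge e^{(s-1)h'(p)}.\tag{6}$$

Fix an integer $m\ge2$, and put $\gamma=\ln2/(2\lambda m)$ and $s=\lfloor\gamma N\rfloor$. For $1\le i<m$ define
$$p_i=h^{-1}\big(\tfrac im\ln2+h(m\gamma)\big)+2\gamma .$$
For large $\lambda$ these numbers are well defined and less than $1/2$.

Let $x_1,\dots,x_M$ be $\lambda$-graded, and let $C_i$ be the set of words within distance $is$ of this code. Fix $1\le i<m$ and put $K=\lceil2^{iN/m}\rceil$. Assign to each $z\in C_{i-1}$ an index $a(z)$ with $d(z,x_{a(z)})\le(i-1)s$. Partition $C_{i-1}$ into the sets
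$$A_b=\{z:\lfloor a(z)/K\rfloor=b\}.$$
Each has size at most $Ke^{Nh(m\gamma)}$. So for large $N$, (6) applies to every nonempty $A_b$ with $p=p_i$.

If $A_b^{+s}$ meets $A_{b'}^{+s}$, then a codeword from block $b$ is within distance $2is$ of a codeword from block $b'$. Their indices differ by at most $e^{2\lambda is}\le K$, so $|b-b'|\le1$. Each word of $C_i$ thus lies in at most two of the sets $A_b^{+s}$, and
$$|C_i|\ge\tfrac12e^{(s-1)h'(p_i)}|C_{i-1}|.$$
Since $|C_0|=M$ and $|C_{m-1}|\le2^N$, we obtain
$$\lambda\Big(\ln2-\limsup_N\tfrac1N\ln M(N,\lambda)\Big)\ge\frac{\ln2}{2m}\sum_{i=1}^{m-1}h'(p_i).$$
As $\lambda\to\infty$, $p_i\to h^{-1}(\frac im\ln2)$, and the right side becomes a Riemann sum of a monotone function. As $m\to\infty$ it tends to
$$\frac12\int_0^{\ln2}h'(h^{-1}(y))\,dy=\frac12\int_0^{1/2}\Big(\ln\frac{1-p}p\Big)^2dp=\frac{\pi^2}{12}.\qquad∎$$

### D. Proof of Lemma 5

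*Achievability.* Let $\tau=2\ln2/L<1/2$. The Varshamov bound gives linear codes of every length with distance at least $d_0=\lceil\tau N\rceil$ and rate $\ln2-h(\tau)-o(1)$. Their error probability is at most
$$\binom N{d_0}\epsilon^{d_0}=e^{-N(2\ln2-h(\tau)+o(1))}.$$
Both exponents are therefore at least $2\ln2-2h(\tau)$, which is the right side of (4). They are at most $E^*\le2\ln2$, so both tend to $2\ln2$.

*Separate converse.* Fix $0<E<E_{\rm sep}$. For infinitely many $N$ there is a code with $M^{-2}+P_e\le e^{-NE}$. Its better half has minimum distance $d_0$ with $\epsilon^{d_0}\le4e^{-NE}$. The Hamming bound gives
$$2\ln2-E\ge2h\big(E/(2L)\big).$$
Letting $E\uparrow E_{\rm sep}$ proves the left side of (4) for $E_{\rm sep}$.

*Linear converse.* Fix $0<E<E_{\rm lin}$, and take a linear scheme with large $N$ and MSE $D\le e^{-NE}$. Put $s_i=\mathsf E[\theta|J=i]$. Since $\theta$ and $\hat\theta$ are independent given $J$,
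$$D=\mathsf E(\theta-s_J)^2+\mathsf E(\hat\theta-s_J)^2.$$
The first term is at least $4^{-n}/12$, because $s_J$ takes at most $2^n$ values. Let $\ell=\lfloor NE/(2\ln2)\rfloor-4$. Then $4^{-\ell}\ge256D$, and hence $n\ge\ell+2$.

We claim that, if $k\le\ell$ and the first $k$ digits of $u\in\mathbb F_2^n$ are not all zero, then
$$D\ge4^{-k}\epsilon^{\mathrm{wt}(uG)}/64.\tag{7}$$
The integer $i-(i\oplus u)$ is a signed sum of powers of two, with leading power at least $2^{n-k}$. As $i$ varies, all sign patterns occur equally often. So $|i-(i\oplus u)|\ge2^{n-k}$ for at least half of the indices $i$.

For those indices, both quantizers satisfy $|s_i-s_{i\oplus u}|\ge(2^{n-k}-2)2^{-n}\ge2^{-k-1}$. Every index has probability at least $2^{-n-1}$. Summing Lemma 1 over the pairs $(i,i\oplus u)$ gives
$$D\ge2^{-n-2}\cdot2^{n-1}\cdot\tfrac12\,4^{-k-1}\epsilon^{\mathrm{wt}(uG)},$$
which is (7).

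Taking $k=\ell$ shows that the first $\ell$ rows of $G$ are independent, since otherwise $D\ge4D$. Now fix $0<\gamma<E/(2\ln2)$ and let $k=\lfloor\gamma N\rfloor$. Rows $k+1,\dots,\ell$ have an information set of $\ell-k$ coordinates. Add combinations of these rows to each of the first $k$ rows so that it vanishes on this set, and then delete the set.

The result is a linear code of length $N-\ell+k$ and dimension $k$. By (7), it corrects $t=(\tau'+o(1))N$ errors, where $\tau'=(E-2\gamma\ln2)/(2L)$. The Hamming bound gives
$$2^{N-\ell}\ge\binom{N-\ell+k}t\ge(k/t)^t,$$
and so $2\ln2-E\ge2\tau'\ln(\gamma/\tau')$. Let $E\uparrow E_{\rm lin}$. For fixed $\gamma\in(0,1)$ and $L\to\infty$, the right side is $((1-\gamma)2\ln2-o(1))(\ln L)/L$. Finally let $\gamma\to0$. ∎

## V. Distortion Analysis at Fixed Erasure Probability

Theorem 1 does not say how small $\epsilon$ must be for UEP to help. Two layers give explicit ranges.

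**Theorem 2.**

(a) If $0<\epsilon\le0.32$, then $E^*>E_{\rm x}$.

(b) If $0<\epsilon\le10^{-7}$, then $E^*>E_{\rm sep}$.

*Remark 3.* Part (b) does not assume that the expurgated bound is tight. Its proof takes the best separate codes, whatever they are, and improves them.

*Remark 4.* Part (a) and the achievability half of (3) use the channel only through the pairwise bound $\epsilon^d$ in (1). With maximum-likelihood decoding, they hold for every binary-input memoryless channel with Bhattacharyya parameter $\epsilon$.

*Proof of Theorem 2.* For $0<p<1/2$ and $0<r<R$, define
$$F_{\rm in}=\min\{I(S;S')-r+L\Pr(S\ne S')\},$$
where the minimum is over pairs $S,S'\sim\mathrm{Bern}(p)$ with $I(S;S')\le r$. Define also
$$F_{\rm out}=\min\{\ln2-H(V|S)-R+L\Pr(V\ne S)\},$$
where the minimum is over binary pairs with $S\sim\mathrm{Bern}(p)$ and
$$\ln2-H(V|S)\le R,\qquad\ln2-H(V)\le R-r.\tag{8}$$
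By compactness, both minima are attained and are lower semicontinuous in the parameters.

**Lemma 6.** There are lists $\mathcal S$ of $e^{N(r+o(1))}$ words of weight $w=\lfloor pN\rfloor$ such that, for each entry $e$, the sum of $\epsilon^{d(e,e')}$ over the other entries $e'$ is at most $e^{-N(F_{\rm in}-o(1))}$. Moreover, $F_{\rm in}\ge2r$ when $p+\epsilon^2<1$ and
$$r=r(p):=-\tfrac p3\ln(p+\epsilon^2).$$

**Lemma 7.** $E^*\ge\min\{2R,\ 2(R-r)+F_{\rm in},\ F_{\rm out}\}$.

In both parts we take $r=r(p)$ with $p$ small. Note that $r(p)/p\to2L/3$ as $p\to0$.

*Part (a).* We first check that
$$h'(\delta)<L,\qquad(1-2\delta)h'(\delta)<2L/3.\tag{9}$$
At $t=0.2432$ we have
$$th'(t)<0.2761<2(\ln2-h(t))<0.2771<t\ln(1/0.32).$$
Hence $\delta<0.2432$. The function $2(\ln2-h(t))-th'(t)$ has derivative $1/(1-t)-3h'(t)<0$ on $(0,1/4]$. It is thus positive at $\delta$, which is the first inequality in (9).

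For the second, Pinsker's inequality gives $\delta L\ge(1-2\delta)^2\ge(1-2\delta)/2$. It is therefore enough that $\delta h'(\delta)<1/3$. This follows from $\ln z\le z/4+0.39$, which gives $\delta h'(\delta)\le0.25+0.14\delta$.

Let $R_0=\ln2-h(\delta)=E_{\rm x}/2$. By (9), we can choose $p$ so small that
$$h\big(\delta+p(1-2\delta)\big)-h(\delta)<r<R_0.\tag{10}$$
Take a pair $(V,S)$ satisfying (8) with $R=R_0$, and put $t=\Pr(V\ne S)$. We have $H(V|S)\le h(t)$, with equality only if $V\oplus S$ is independent of $S$. The first constraint in (8) thus gives $t\ge\delta$.

The objective of $F_{\rm out}$ is at least $h(\delta)-h(t)+Lt$, which is strictly increasing for $t\ge\delta$ by (9). So the objective is at least $\delta L$. Equality would require $t=\delta$ and $V\oplus S$ independent of $S$. Then $\Pr(V=1)=\delta+p(1-2\delta)$, and (10) contradicts the second constraint in (8).

Therefore $F_{\rm out}>E_{\rm x}$ at $R=R_0$. By lower semicontinuity, this persists for some $R>R_0$. Lemmas 6 and 7 now give $E^*>E_{\rm x}$.

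*Part (b).* Let $R_0=E_{\rm sep}/2\le\ln2$. Since $h(0.06)<\frac13\ln2$ and $0.06L>\frac43\ln2$, we have $E_{\rm x}>\frac43\ln2$. Hence $4(\ln2-R_0)<2R_0$.

As $p\to0$, $(r+2pL)/r\to4$. We can therefore choose arbitrarily small $p,\sigma>0$ with
$$\sigma(\ln2-R_0)<r,\qquad r+2pL<2R_0\sigma.\tag{11}$$

Fix $R<R_0$ close to $R_0$. For infinitely many lengths $n$ there is a code with at least $e^{nR}$ words, each of ambiguity at most $e^{-2nR}$. Put $N=\lceil n/(1+\sigma)\rceil$. Keep the words with the most common suffix of length $n-N$, and delete that suffix. This does not increase any ambiguity, and it leaves
$$M_1\ge e^{N(R-\sigma(\ln2-R)-o(1))}$$
words. Use them as the centers of a two-layer code, with the satellites of Lemma 6.

Suppose that $c+e$ is sent and the erased set is $\mathcal E$. Fix a satellite $e'$, and let $T$ be the union of the supports of $e$ and $e'$. If some $c'+e'$ with $c'\ne c$ is consistent with the output, then $c$ is ambiguous under the erased set $\mathcal E\cup T$.

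The set $\mathcal E\cup T$ has the law of $\mathcal E$ conditioned on $T\subseteq\mathcal E$, an event of probability at least $\epsilon^{2w}$. Summing over $e'$, the probability of decoding a wrong center is at most
$$M_2\,\epsilon^{-2w}e^{-2nR}=e^{-N(2R(1+\sigma)-r-2pL+o(1))}.$$

Since $F_{\rm in}\ge2r$, errors that preserve the center contribute at most $M_2^2e^{-N(2r-o(1))}=e^{o(N)}$ to $\mathsf E(a-\hat a)^2$. The left side of (1) now gives
$$E^*\ge\min\big\{2(R-\sigma(\ln2-R)+r),\ \ 2R(1+\sigma)-r-2pL\big\}.$$
Let $R\uparrow R_0$. By (11), both limits exceed $2R_0=E_{\rm sep}$. ∎

The two remaining lemmas use expurgation by types, in the manner of [14].

### A. Proof of Lemma 6

Draw $\lceil e^{Nr}\rceil$ independent uniform words of weight $w$. For a fixed entry $e$ and a joint type $(S,S')$, count the other entries $e'$ such that $(e,e')$ has this type. The mean count is at most $e^{N(r-I(S;S')+o(1))}$, uniformly in the type.

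There are at most $(N+1)^4$ types. By Markov's inequality, with probability at least $1/2$ all counts for $e$ are at most $2(N+1)^4$ times their means. Fix a realization in which at least half of the entries have this property, and keep those entries.

Counts are integers, so only types with $I(S;S')\le r+o(1)$ occur. Multiplying each count by $\epsilon^{N\Pr(S\ne S')}$ and summing proves the first claim, by compactness.

For the second claim, let $\alpha=\Pr(S'=1|S=1)$. Then $\Pr(S\ne S')=2p(1-\alpha)$ and $I(S;S')\ge p\,D_{\rm KL}(\alpha\|p)$. The Gibbs variational inequality gives
$$D_{\rm KL}(\alpha\|p)+2L(1-\alpha)\ge-\ln\big(p+(1-p)\epsilon^2\big).$$
Hence $F_{\rm in}\ge3r(p)-r$. ∎

### B. Proof of Lemma 7

Use the satellites of Lemma 6, and draw $\lceil e^{N(R-r)}\rceil$ independent uniform centers. For a fixed codeword $x=c+e$, consider two families of counts.

- For each type of $V$, count the other centers $c'$ such that $x+c'$ has that type. The mean is at most $e^{N(R-r-\ln2+H(V)+o(1))}$.
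- For each joint type $(V,S)$, count the pairs of another center $c'$ and a satellite $e'$ such that $(x+c',e')$ has that type. The mean is at most $e^{N(R-\ln2+H(V|S)+o(1))}$.

As before, some realization has at least half of its codewords with every count at most $4(N+1)^4$ times its mean. Keep those codewords in their original order, so that $M=e^{N(R+o(1))}$.

A joint type occurs for a kept word only if its count and the count of its $V$-marginal are both at least one. It therefore satisfies both constraints (8) up to $o(1)$. The corresponding distance is $d(x,c'+e')=N\Pr(V\ne S)$. So the sum of $\epsilon^d$ over words with other centers is at most $e^{-N(F_{\rm out}-o(1))}$. By (1), the MSE is at most
$$\frac1{12M^2}+\frac{M_2^2}{M^2}e^{-N(F_{\rm in}-o(1))}+e^{-N(F_{\rm out}-o(1))}.\qquad∎$$

## VI. Allocation of Channel Uses

The allocation problem of [1] weights the distortion in round $t$ by $(1-\mu\eta)^{T-t}$, where $\mu$ is the strong convexity parameter and $\eta$ is the step size. Put $\kappa=-\ln(1-\mu\eta)>0$. We keep the initial-error and link terms of that bound, with constants normalized to one, and allow any number of rounds and any block lengths. Let $B(y)$ be the least value of $\sum_tN_t$ such that
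$$e^{-\kappa T}+\sum_{t=1}^Te^{-\kappa(T-t)}D_{N_t}\le e^{-y}.\tag{12}$$

**Corollary 1.** If $0<E_1<\liminf_N-\frac1N\ln D_N$ and $E_2>E^*$, then as $y\to\infty$,
$$\frac{(1-o(1))\,y^2}{2\kappa E_2}\le B(y)\le\frac{(1+o(1))\,y^2}{2\kappa E_1}.$$
The same holds for separate and linear designs, with their own exponents.

*Proof.* There are constants $c,C>0$ with $ce^{-NE_2}\le D_N\le Ce^{-NE_1}$ for all $N\ge0$. Condition (12) forces $T\ge y/\kappa$ and $N_{T-j}\ge(y-\kappa j+\ln c)/E_2$. Summing over $0\le j<y/\kappa$ gives the lower bound.

For the upper bound, let $y'=y+2\ln y$, $T=\lceil y'/\kappa\rceil$ and $N_{T-j}=\lceil(y'-\kappa j)/E_1\rceil$. The left side of (12) is then at most $(1+CT)e^{-y'}\le e^{-y}$ for large $y$. ∎

A noiseless link needs about $y^2/(4\kappa\ln2)$ uses. By Theorem 1, letting first $y\to\infty$ and then $\epsilon\to0$, the relative overhead caused by erasures is $\Theta(1/L)$ for the best link. It is $\Theta((\ln L)/L)$ for the best linear link. This statement concerns the objective (12). The gradient-noise and scheduling terms in the bound of [1] do not depend on the code.

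## VII. Numerical Results

We evaluate Lemma 7 through two bounds that can be checked by hand.

**Inner layer:** With $b=\Pr(S=1,S'=0)$, the mutual information is the convex function
$$I(b)=2h(p)-H(p-b,\,b,\,b,\,1-p-b).$$
Suppose that $\epsilon\le b_0\le p(1-p)$ and $r\le\min\{I(b_0),b_0L\}$. Then every feasible $b$ is at least $b_0$, and $I(b)+2bL$ increases for $b\ge b_0$. Hence $F_{\rm in}\ge2r$.

**Outer layer:** Suppose that $v_0\le1/2$ and $h(v_0)\le\ln2-R+r$. Then (8) forces $\Pr(V=1|S=0)\ge a_0:=(v_0-p)/(1-p)$. The convex function $Lt-h(t)$ has minimum $-\ln(1+\epsilon)$ at $t=\epsilon/(1+\epsilon)$. If $a_0\ge\epsilon$, conditioning on $S$ gives
$$F_{\rm out}\ge\ln2-R+(1-p)\big(La_0-h(a_0)\big)-p\epsilon .$$

With $p=0.03$ we obtain the following exponents, in nats per channel use.

| $\epsilon$ | $b_0$ | $r$ | $R$ | $v_0$ | $E_{\rm x}$ | $E^*$ |
|---|---|---|---|---|---|---|
| $10^{-3}$ | 0.00925 | 0.0638 | 0.3615 | 0.1348 | $<0.719$ | $\ge0.723$ |
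| $10^{-6}$ | 0.006 | 0.0828 | 0.4575 | 0.0968 | $<0.904$ | $\ge0.915$ |

The parameters are not optimized. The certified gains at these noise levels are modest, about $0.6\%$ and $1.3\%$ of the exponent.

## VIII. Conclusion

For a uniform scalar sent over the BEC without feedback, the optimal MSE exponent is $2\ln2-\Theta(1/\ln(1/\epsilon))$ as $\epsilon\to0$. The loss of the best separate or linear design is larger by a factor of order $\ln\ln(1/\epsilon)$. Two layers of protection already improve the expurgated exponent for $\epsilon\le0.32$ and beat every separate design for $\epsilon\le10^{-7}$. The constants in (3) differ by a factor of less than four. Closing that gap, and attaining the optimal order with efficient codes, remain open.
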